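\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\hG}{\hat G}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A martingale proof of the invariance principle and CLT\\ for the spiked eigenvalues of Fisher matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the invariance principle and the central limit theorem (CLT) of Jiang, Hou, Bai and Li for the spiked eigenvalues of large-dimensional Fisher matrices. The spikes may lie between bulks or tend to zero or infinity, and the fourth moments may be infinite. We start from a nonrandom matrix and insert the observations one at a time, so that its inverse is almost a martingale. One stopping-time argument then gives the separation of the eigenvalues, their centering and their Gaussian fluctuations. We need no comparison with Gaussian samples and no earlier theorem on the spectra of random matrices.
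\end{abstract}

\noindent\emph{MSC2020 subject classifications:} Primary 60B20, 62H25; secondary 60F05.

\noindent\emph{Keywords:} Fisher matrix, spiked model, exact separation, martingale, Riccati equation.

\section{Introduction}

Many tests on two covariance matrices $\Sigma_1,\Sigma_2$, and on the coefficients of a multivariate regression, use the eigenvalues of a Fisher matrix, the ratio of two independent sample covariance matrices. In the spiked model, finitely many eigenvalues of $\Sigma_1\Sigma_2^{-1}$ stand apart from the others. The fluctuations of the corresponding sample eigenvalues determine the power of procedures such as Roy's largest root test.

The one-sample spiked model goes back to \cite{Johnstone}. Its phase transition and fluctuations were studied in \cite{BBP,Paul,BY08,BY12}. The assumptions of block structure and finite fourth moments were removed in \cite{JB}. For a recent treatment of separable models by local laws, see \cite{WQ}.

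For two samples, Wang and Yao \cite{WY} proved a CLT for finite-rank perturbations of the identity, and \cite{XZZ} treated a growing number of unbounded spikes. Jiang, Hou, Bai and Li \cite{JHBL}, continuing \cite{JHB}, allowed a general bulk, general eigenvectors, unbounded spikes and infinite fourth moments. Their argument has three parts. It takes the limits of the sample spikes from \cite{JHH}. It shows that the law of a small matrix $\Omega$ is asymptotically invariant, by extending the comparison technique of \cite{JB}. It then computes that law for Gaussian samples. Already for one sample, this route uses the exact separation theorem \cite{BS99} and estimates from the CLT for linear spectral statistics \cite{BS04}.

We replace the three parts by one recursion. At each step we remove a fraction of a nonrandom covariance matrix and add one observation, weighted so that the inverse $G$ has almost no drift. Traces that are quadratic in $G$ then follow a $2\times2$ Riccati equation. The condition for a spike to be distant keeps the solution finite up to the last step. This bounds $\tr G^4$, which prevents any eigenvalue from crossing zero. The same Riccati equation gives the quadratic variation of the entries of $G$, and the martingale CLT completes the proof.

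The closest precedent for this interpolation is due to Cheng and Montanari \cite{CM}, who use such a martingale to derive deterministic equivalents for the positive definite matrices of ridge regression. Rank-one updates controlled by a resolvent potential come from the barrier method \cite{BSS,SV,CT}. A continuous-time analogue is the method of random characteristics \cite{vSW}, and our use of a stopping time follows the differential equation method \cite{Wormald}. The reduction to a Schur complement is standard \cite{Paul,BY08,WY,JHBL}. Our contribution is to run the interpolation for an indefinite matrix, at a real point of a spectral gap and under a tail condition only, and to read the fluctuations from it.

Apart from Doob's and Gronwall's inequalities, we quote a moment bound for quadratic forms, a martingale inequality in $\ell^4$ and the martingale CLT. The proof gives the limiting variance in closed form. It also gives the fourth-moment correction when the fourth moments are finite, for which \cite{JHBL} suggests an additional partial invariance principle.

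Section 2 describes the model and states the invariance principle. Section 3 derives the CLT from it. Section 4 contains the martingale argument.

\section{Invariance principle for generalized spiked Fisher matrices}

\subsection{The model and its distant spikes}

Let $X=(x_{ij})$ and $Y=(y_{ij})$ be independent matrices of sizes $p\times n_1$ and $p\times n_2$. Put $S_1=XX^*/n_1$, $S_2=YY^*/n_2$ and $T=\Sigma_1^{1/2}\Sigma_2^{-1/2}$. We study the eigenvalues $l_1\ge\dots\ge l_p$ of
\[
F=T^*S_1TS_2^{-1}.
\]
Write the singular value decomposition of the nonrandom matrix $T$ as $UD^{1/2}V^*$, where
\[
D=\diag(d_1,\dots,d_p)=\diag(D_1,D_2),\qquad U=(U_1,U_2),\qquad V=(V_1,V_2).
\]
The block $D_1$ has fixed size $M$ and holds the spikes. The spike $\alpha_k$ has multiplicity $m_k$ and occupies the ranks $j_k+1,\dots,j_k+m_k$ among the $d_i$ in decreasing order.

Let $c_{n_s}=p/n_s$ and $H_n=p^{-1}\sum_{i>M}\delta_{d_i}$. For $\alpha>0$ put $f_1(t)=t/(t-\alpha)$, $f_2(t)=\alpha/(t-\alpha)$ and
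\[
a_1=1-c_{n_1}\int f_1\,dH_n,\qquad a_2=1+c_{n_2}\int f_2\,dH_n,\qquad \psi_n(\alpha)=\frac{\alpha a_1}{a_2}.
\]
Normalizing $H_n$ by $p-M$ would change $\psi_n$ by a factor $1+O(1/p)$, which affects none of our results. We write $b_1,b_2,\psi$ for $a_1,a_2,\psi_n$ computed from the limits $c_1,c_2,H$ below.

\begin{description}
\item[Assumption 1.] Each array has i.i.d.\ entries with mean $0$ and variance $1$. In the real case all matrices are real, and we set $q=1$. In the complex case $\E x_{11}^2=\E y_{11}^2=0$, and we set $q=0$.
\item[Assumption 2.] As $p\to\infty$, $c_{n_1}\to c_1\in(0,\infty)$ and $c_{n_2}\to c_2\in(0,1)$. The matrix $D_2$ is bounded, and $H_n$ converges weakly to a probability measure $H$.
\item[Assumption 3.] Both $t^4\Prob(|x_{11}|>t)$ and $t^4\Prob(|y_{11}|>t)$ tend to $0$ as $t\to\infty$.
\item[Assumption 4.] With $U_1=(u_{ti})$ and $V_1=(v_{ti})$, there are constants $\mu_1,\mu_2$ such that
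\begin{align*}
\max_{t,i}|u_{ti}|^2\big\{\E|x_{11}|^4\one(|x_{11}|\le\sqrt p)-\mu_1\big\}&\to0,\\
\max_{t,i}|v_{ti}|^2\big\{\E|y_{11}|^4\one(|y_{11}|\le\sqrt p)-\mu_2\big\}&\to0.
\end{align*}
\item[Assumption 5.] Each $\alpha_k$ converges to a point of $[0,\infty]$ outside the support of $H$ at which $\psi'>0$. The ratios of the other $p-m_k$ eigenvalues $d_i$ to $\alpha_k$ stay away from $1$.
\end{description}
Values of $b_s$ and $\psi'$ at $0$ and $\infty$ are understood as limits.

These are the assumptions of \cite{JHBL}. The last sentence of Assumption 5 makes explicit the separation implicit in the word ``spike''. Assumption 4 is stated there with a truncation level $\eta_n\sqrt n$, where $\eta_n\to0$ and $n^2\Prob(|x_{11}|\ge\eta_n\sqrt n)\to0$ (see \cite[(3.1)]{JHB}); the two truncated moments differ by $o(1)$. Assumption 4 holds automatically when the fourth moments are finite.

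Call a positive sequence $\alpha$, indexed by $p$, \emph{distant} if $\min_{i>M}|d_i/\alpha-1|$ and $\psi_n'(\alpha)$ are bounded below by a positive constant for large $p$. By Assumptions 2 and 5, every spike is distant, and $a_s(\alpha_k)$ and $\psi_n'(\alpha_k)$ converge to the values of $b_s$ and $\psi'$ at $\lim\alpha_k$. We denote these values by $b_{s,k}$ and $\psi_k'$. Define the $2\times2$ matrices
\[
\Theta=\diag(c_{n_1},c_{n_2}),\qquad J=\Big(\int f_rf_s\,dH_n\Big)_{r,s},\qquad \Lambda=(\Theta^{-1}-J)^{-1}.
\]

\begin{lemma}\label{lem:distant}
Let $\alpha$ be distant. For some $\epsilon>0$ and all large $p$, we have $\epsilon\le a_s\le1/\epsilon$ and $\Theta^{-1}-J\ge\epsilon I$, and every sequence between $(1-\epsilon)\alpha$ and $(1+\epsilon)\alpha$ is distant. Moreover,
\begin{equation}\label{eq:sumLambda}
a_2^2\sum_{r,s}\Lambda_{rs}=\frac{c_1+c_2-c_1c_2}{\psi_n'(\alpha)}+o(1).
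\end{equation}
\end{lemma}

\begin{proof}
The functions $f_s$ are uniformly bounded on the support of $H_n$, and $f_1-f_2=1$. Therefore
\begin{equation}\label{eq:aJ}
\begin{aligned}
a_1&=1-c_{n_1}(J_{11}-J_{12}),&\qquad (\alpha a_1)'&=1-c_{n_1}J_{11},\\
a_2&=1-c_{n_2}(J_{22}-J_{12}),&\qquad \alpha a_2'&=c_{n_2}J_{12}.
\end{aligned}
\end{equation}
These identities give
\[
a_2^2\psi_n'=c_{n_1}c_{n_2}\det(\Theta^{-1}-J).
\]
So $\Theta^{-1}-J$ has positive determinant. Its quadratic form at $(1,-1)$ is $c_{n_1}^{-1}+c_{n_2}^{-1}-(p-M)/p>0$, so it is positive definite. The quotient of this value by the determinant is $\sum\Lambda_{rs}$, which proves \eqref{eq:sumLambda}.

Since $c_{n_2}J_{22}<1$, the Cauchy--Schwarz inequality gives $|a_2-1|\le\sqrt{c_{n_2}}$. Hence the determinant is bounded below, and so is the least eigenvalue. Since $J_{12}\ge0$, we have $a_1\ge1-c_{n_1}J_{11}$, which is bounded below too. Finally, $a_s$, $J$ and $\psi_n'$ are uniformly Lipschitz functions of $\log\alpha$ near $\alpha$, so nearby sequences are distant.
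\end{proof}

\subsection{The invariance principle}

Put $A=D^{1/2}U^*S_1UD^{1/2}$ and $B=V^*S_2V$, partitioned like $D$. The eigenvalues of $F$ are the roots of $\det(A-\lambda B)$. Define
\begin{gather*}
\tilde F=B_{22}^{-1/2}A_{22}B_{22}^{-1/2},\\
\cS(\lambda)=A_{11}-\lambda B_{11}-(A_{12}-\lambda B_{12})(A_{22}-\lambda B_{22})^{-1}(A_{21}-\lambda B_{21}),\\
\hat a_1=1-\frac1{n_1}\tr\tilde F(\tilde F-\lambda)^{-1},\qquad
\hat a_2=1+\frac\lambda{n_2}\tr(\tilde F-\lambda)^{-1},
\end{gather*}
and center the Schur complement $\cS$ by setting
\begin{equation}\label{eq:Omega}
\Omega(\lambda)=\frac{\sqrt p}{\lambda}\big\{\hat a_1D_1-\lambda\hat a_2I-\cS(\lambda)\big\}.
\end{equation}
This is the matrix $\Omega_M(\lambda,X,Y)$ of \cite[(9)]{JHBL}. To recover its five terms, multiply out $\cS$ and use $I+Z^*(\lambda-ZZ^*)^{-1}Z=\lambda(\lambda-Z^*Z)^{-1}$ with $Z=B_{22}^{-1/2}D_2^{1/2}U_2^*X/\sqrt{n_1}$. The range of $\lambda$ is left unspecified in \cite{JHBL}, where it is taken to be $\psi_n(\alpha_k)$. We allow $\lambda=\psi_n(\alpha)$ for every distant $\alpha$.

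The next two results are proved in Section 4. Of Assumption 2 they use only the convergence of $c_{n_1}$ and $c_{n_2}$. We abbreviate ``with probability tending to one'' to w.h.p. In the real case, ``Hermitian'' means real symmetric.

\begin{proposition}\label{prop:sep}
Under Assumptions 1--3, let $\alpha$ be distant and $\lambda=\psi_n(\alpha)$. Then w.h.p.\ $S_2$ and $\tilde F-\lambda$ are invertible, and $\tilde F$ has exactly $\#\{i>M:d_i>\alpha\}$ eigenvalues above $\lambda$. Moreover, $\hat a_s=a_s+o_P(p^{-1/2})$ for $s=1,2$.
\end{proposition}

To accommodate spikes of different orders, put
\[
\Gamma_0=(I+D_1/\alpha)^{-1/2},\qquad \Gamma_1=U_1(I-\Gamma_0^2)^{1/2},\qquad \Gamma_2=V_1\Gamma_0 .
\]
For a Hermitian $M\times M$ matrix $\Xi$, let
\begin{equation}\label{eq:v}
v(\Xi)=(1+q)\sum_{r,s=1}^2\Lambda_{rs}\tr(\Xi\Gamma_r^*\Gamma_r\Xi\Gamma_s^*\Gamma_s)
+\sum_{s=1}^2c_{n_s}(\mu_s-2-q)\sum_{t=1}^p(\Gamma_s\Xi\Gamma_s^*)_{tt}^2 .
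\end{equation}

\begin{theorem}[Invariance principle]\label{thm:inv}
Under Assumptions 1--4, let $\alpha$ be distant and $\lambda=\psi_n(\alpha)$. For every bounded sequence of nonrandom Hermitian matrices $\Xi$,
\[
\E\exp\{\mathrm i\tr\Xi\Gamma_0\Omega(\lambda)\Gamma_0\}-\exp\{-a_2^2v(\Xi)/2\}\to0 .
\]
Consequently, if two pairs of arrays satisfy the assumptions with the same $\mu_1,\mu_2$, and $\Gamma_0\Omega(\lambda)\Gamma_0$ converges in law for one pair, then it converges to the same law for the other. The same holds for $\Omega(\lambda)$ itself when $D_1/\lambda$ is bounded.
\end{theorem}

\begin{remark}
Theorem 2.1 of \cite{JHBL} has no factor $\Gamma_0$ and assumes that $\Omega(\lambda)$ has a limit law. With one degenerate exception, this forces $D_1/\lambda$ to be bounded. Indeed, suppose that $\Omega(\lambda)$ is tight and that $d_i/\alpha\to\infty$ along a subsequence for some $i\le M$. Applying the theorem to the $i$th diagonal entry gives
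\[
(1+q)\Lambda_{11}+c_{n_1}(\mu_1-2-q)\sum_t|u_{ti}|^4\to0 .
\]
We have $\Lambda_{11}\ge c_{n_1}/(1-c_{n_1}J_{11})$. By Assumption 4, the display therefore requires that $|x_{11}|=1$ a.s., that $\sum_t|u_{ti}|^4\to1$, and that $\lambda\to\infty$ or $H=\delta_0$. If all this happens, we assert invariance only with the factor $\Gamma_0$. The results below have no such exception.
\end{remark}

Let $U_{(k)}$ and $V_{(k)}$ consist of the columns of $U_1$ and $V_1$ that belong to $\alpha_k$. For Hermitian $m_k\times m_k$ matrices $\Xi$, put
\[
\beta(\Xi)=\lim\sum_t\Big\{c_1(\mu_1-2-q)(U_{(k)}\Xi U_{(k)}^*)_{tt}^2+c_2(\mu_2-2-q)(V_{(k)}\Xi V_{(k)}^*)_{tt}^2\Big\}.
\]
This limit always exists along subsequences. It exists and is zero if $\mu_1=\mu_2=2+q$, or if the entries of $U_{(k)}$ and $V_{(k)}$ tend to zero uniformly. Define also
\begin{equation}\label{eq:const}
\theta_k=\frac{c_1+c_2-c_1c_2}{\psi_k'},\qquad \phi_k=\frac{b_{1,k}}{\psi_k'} .
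\end{equation}

\begin{corollary}\label{cor:block}
Suppose that Assumptions 1--5 hold and that $\beta$ exists. The $k$th diagonal block of $\Omega(\psi_n(\alpha_k))$ converges in law to a centered Gaussian Hermitian matrix $\Omega_k$ with
\[
\Var(\tr\Xi\Omega_k)=(1+q)\theta_k\tr\Xi^2+b_{2,k}^2\,\beta(\Xi).
\]
If $\beta=0$, then $\theta_k^{-1/2}\Omega_k$ is a GOE matrix in the real case and a GUE matrix in the complex case, with off-diagonal variance $1$.
\end{corollary}

\begin{proof}
Take $\alpha=\alpha_k$, so that $\Gamma_0^2=I/2$ on the $k$th block. Apply Theorem \ref{thm:inv} to $2\Xi$, extended by zeros, and use \eqref{eq:sumLambda}.
\end{proof}

\begin{remark}
The constants \eqref{eq:const} agree with those of \cite{JHBL}. Let $m$ and $\underline m$ be the Stieltjes transforms of the limiting spectral distributions of $ZZ^*=\tilde F$ and $Z^*Z$. The constants there are the values at $\lambda=\psi(\alpha)$ of
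\begin{align*}
\phi&=\partial_\lambda(\lambda+c_2\lambda^2m)+\alpha\,\partial_\lambda(\lambda\underline m),\\
\theta&=c_2\,\partial_\lambda(\lambda+c_2\lambda^2m)+c_1\alpha^2\partial_\lambda\underline m+2c_1c_2\alpha\,\partial_\lambda(\lambda m).
\end{align*}
They depend only on $c_1,c_2,H$ and $\alpha$, so we may compute them with the entries of $D_2$ in the support of $H$. Proposition \ref{prop:sep}, applied at and near a fixed distant $\alpha$, gives $1+c_2\lambda m=b_2$ and $\lambda\underline m=-b_1$. Thus $\lambda+c_2\lambda^2m=\alpha b_1$ and $\underline m=-b_2/\alpha$. The chain rule and the limiting form of \eqref{eq:aJ} yield
\begin{align*}
\psi'\phi&=(\alpha b_1)'-\alpha b_1'=b_1,\\
\psi'\theta&=c_2(\alpha b_1)'+c_1(b_2-\alpha b_2')+2c_1\alpha b_2'=c_1+c_2-c_1c_2 .
\end{align*}
The cases $\alpha\to0$ and $\alpha\to\infty$ follow by taking limits.
\end{remark}

\section{CLT for the spiked eigenvalues}

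Consider the vector $\gamma_k=(\gamma_{k1},\dots,\gamma_{km_k})$ with entries
\[
\gamma_{ki}=\sqrt p\,\Big\{\frac{l_{j_k+i}}{\psi_n(\alpha_k)}-1\Big\}.
\]

\begin{theorem}\label{thm:clt}
Under the conditions of Corollary \ref{cor:block}, $\gamma_k$ converges in law to the vector of eigenvalues of $-\Omega_k/\phi_k$, arranged in decreasing order.
\end{theorem}

\begin{proof}
Move the other spikes into $D_2$. This changes $a_s$ and $J$ by $O(1/p)$, so it affects neither the assertion nor the law of $\Omega_k$. Proposition \ref{prop:sep} and Theorem \ref{thm:inv} still apply, since they do not require $D_2$ to be bounded. Now $D_1=\alpha_kI$, and exactly $j_k$ entries of $D_2$ exceed $\alpha_k$.

Let $\lambda_t=\psi_n(\alpha_k)(1+t/\sqrt p)$ and $\Psi(t)=\sqrt p\,\cS(\lambda_t)/\lambda_0$. Apply Proposition \ref{prop:sep} at $(1\pm\epsilon)\alpha_k$ for a small fixed $\epsilon$. For some $\epsilon'>0$, w.h.p.\ $\tilde F$ has no eigenvalue in $[(1-\epsilon')\lambda_0,(1+\epsilon')\lambda_0]$ and has $j_k$ eigenvalues above this interval. The matrix $A-\lambda B$ is congruent to $\cS(\lambda)\oplus(\tilde F-\lambda)$. Hence, for each fixed $t$, w.h.p.
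\begin{equation}\label{eq:count}
\gamma_{ki}>t\iff \Psi(t)\text{ has at least $i$ positive eigenvalues}.
\end{equation}

We expand $\Psi(t)$ in two ways. First, by Lemma \ref{lem:distant}, $\lambda_t=\psi_n(\alpha)$ for a distant $\alpha$ with $\alpha-\alpha_k=(\lambda_t-\lambda_0)\{1/\psi_k'+o(1)\}$. Using \eqref{eq:Omega}, Proposition \ref{prop:sep} and the identity $\lambda_ta_2=\alpha a_1$ at this $\alpha$, we get
\begin{equation}\label{eq:first}
\Psi(t)=-\phi_ktI-\Omega(\lambda_t)+o_P(1).
\end{equation}
By Theorem \ref{thm:inv}, $\Omega(\lambda_t)$ converges in law to $\Omega_k$ for every fixed $t$.

Second, a block triangular congruence makes $B_{12}=0$ without changing $\cS$ or $\tilde F$. After this congruence,
\[
-\cS'(\lambda)=B_{11}+A_{12}B_{22}^{-1/2}(\tilde F-\lambda)^{-2}B_{22}^{-1/2}A_{21},
\]
and both terms are nonnegative definite. Put $\Phi=-\cS'(\lambda_0)$. Because of the spectral gap, $-\cS'(\lambda_t)$ lies between the matrices $\{1\pm O(p^{-1/2})\}\Phi$, uniformly for bounded $t$. Integration gives, w.h.p.,
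\begin{equation}\label{eq:second}
\Psi(t)=\Psi(0)-t\Phi+O(p^{-1/2}\|\Phi\|).
\end{equation}

Comparing \eqref{eq:first} and \eqref{eq:second} at $t=1$ shows that $\Phi$ is tight. For every fixed $t>0$ we then have
\[
\Phi-\phi_kI=\{\Omega(\lambda_t)-\Omega(\lambda_0)\}/t+o_P(1).
\]
The limit laws of the two matrices in braces do not depend on $t$. Letting $t\to\infty$ after $p\to\infty$ shows that $\Phi\to\phi_kI$ in probability. Therefore
\[
\Psi(t)=-\Omega(\lambda_0)-\phi_ktI+o_P(1).
\]
Apply \eqref{eq:count} on an arbitrarily long and fine finite grid of values of $t$. It follows that $\gamma_{ki}$ differs by $o_P(1)$ from the $i$th largest eigenvalue of $-\Omega(\lambda_0)/\phi_k$.
\end{proof}

\begin{remark}
The case $\beta=0$ is Theorem 3.1 of \cite{JHBL}. That theorem is derived by comparison with Gaussian samples having the same $\mu_1,\mu_2$, and such a comparison entails $\beta=0$. Corollary \ref{cor:block} shows that this reading of Assumption 4 is needed for the stated GOE or GUE limit. For finite fourth moments, the general case gives the correction described in Remarks 2.1 and 3.1 of \cite{JHBL}.
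\end{remark}

\section{Technical proofs}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{(k)}$ for the Schatten norms. The $\ell^2$ and $\ell^4$ norms of vectors are $|\cdot|$ and $|\cdot|_4$. The letter $\kappa$ denotes a constant that may change from line to line. We write $f\preceq g$, or $f=\tO(g)$, if $|f|\le\kappa(\log p)^\kappa g$.

\subsection{Truncation and standard tools}

We truncate in a way that preserves the first two moments exactly. Let
\[
\pi=p^{-1}\E|x_{11}|^2\one(|x_{11}|>\sqrt p),
\]
which is $o(p^{-2})$ by Assumption 3. If $\pi=0$, we change nothing. Otherwise let $\mathcal E$ be the union of $\{|x_{11}|>\sqrt p\}$ and an independent event of probability $\pi$. Then $\pi\le\Prob(\mathcal E)\le2\pi$ and $\E(|x_{11}|^2\mid\mathcal E)\le2p$. On $\mathcal E$, replace $x_{11}$ by an independent Gaussian variable, in $\mathbb R$ or $\mathbb R^2$, having the conditional mean and covariance of $x_{11}$ given $\mathcal E$.

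Do this independently for all entries, and likewise for $Y$. W.h.p.\ no entry changes, so we work with the new arrays. They satisfy Assumption 1. Their absolute moments are $\nu_k=\E|x_{11}|^k\one(|x_{11}|\le\sqrt p)+O(p^{k/2}\pi)$, where $x_{11}$ still denotes the original variable. Integrating the tail gives
\[
\nu_4=O(\log p),\qquad \nu_8=o(p^2),
\]
and $\nu_4$ may replace the truncated moment in Assumption 4.

Let $x$ be a column of either new array, and let $W,W'$ be nonrandom Hermitian matrices. Direct expansion gives
\begin{equation}\label{eq:cov}
\Cov(x^*Wx,x^*W'x)=(1+q)\tr WW'+(\nu_4-2-q)\sum_tW_{tt}W'_{tt}.
\end{equation}
In particular,
\begin{equation}\label{eq:qf}
\begin{gathered}
\|x^*Wx-\tr W\|_{L^2}\preceq\|W\|_{(2)},\qquad \|x^*Wx\|_{L^2}\preceq\|W\|_{(1)},\\
\Cov(x^*Wx,x^*W'x)\preceq\|W\|\,\|W'\|_{(1)}.
\end{gathered}
\end{equation}
We quote the following three facts.
\begin{description}
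\item[(T1)] $\E|x^*Wx-\tr W|^4\le\kappa\{(\nu_4\tr W^2)^2+\nu_8\tr W^4\}$; see \cite[Lemma 2.7]{BS98}.
\item[(T2)] Vector-valued martingale differences $z_j$ satisfy $\E|\sum z_j|_4^2\le\kappa\sum\E|z_j|_4^2$, with $\kappa$ independent of the dimension. This follows from the $2$-smoothness of $\ell^4$; see \cite[Section 2]{Pinelis}.
\item[(T3)] Let $z_{p,j}$ be an array of real martingale differences. Suppose that the sum of their conditional variances tends in probability to a constant $v$, and that $\sum_j\E z_{p,j}^2\one(|z_{p,j}|>\epsilon)\to0$ for every $\epsilon>0$. Then $\sum_jz_{p,j}$ converges in law to $N(0,v)$; see \cite[Corollary 3.1]{HH}.
\end{description}

\begin{lemma}\label{lem:ui}
Let $g$ be a sequence of nonrandom vectors with $|g|=O(1)$ and $(\nu_4-\mu)|g|_4^4\to0$ for a constant $\mu$. Then $|x^*g|^4$ is uniformly integrable.
\end{lemma}

\begin{proof}
Split each entry at a fixed level $t$ and center both parts, writing $x=x'+x''$. The bounded part satisfies $\E|x'^*g|^8\le\kappa t^8$, while
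\[
\E|x''^*g|^4\le3(\E|x_1''|^2)^2|g|^4+\E|x_1''|^4\,|g|_4^4 .
\]
Let $p\to\infty$ and then $t\to\infty$. The first term tends to zero. So does the second if the original fourth moment is finite. If it is infinite, then $\nu_4\to\infty$, and the second term is at most $16\nu_4|g|_4^4\to0$.
\end{proof}

\subsection{Reduction to the inverse of one matrix}

Let $K$ be a nonrandom Hermitian matrix of order $p+M$ with $\|K\|+\|K^{-1}\|=O(1)$; here $M=0$ is allowed. Let $L_1,L_2$ be nonrandom $(p+M)\times p$ matrices of norm at most one. Let $E$ consist of the last $M$ columns of $I_{p+M}$. Set $\sigma_1=1$, $\sigma_2=-1$, $C_s=L_sL_s^*$ and
\begin{equation}\label{eq:general}
a_s=1-\frac{\sigma_s}{n_s}\tr K^{-1}C_s,\qquad J_{rs}=\frac1p\tr K^{-1}C_rK^{-1}C_s,\qquad \Gamma_s=L_s^*K^{-1}E .
\end{equation}
Define $\Lambda$ and $v$ from these quantities as in Section 2, and put
\[
\tilde K=K+\sum_{s=1}^2\sigma_s\big(a_s^{-1}L_sS_sL_s^*-C_s\big).
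\]

\begin{proposition}\label{prop:main}
Let $X$, $Y$ and their sizes satisfy Assumptions 1--3. Suppose that $a_1,a_2\ge\epsilon$ and $\Theta^{-1}-J\ge\epsilon I$ for a fixed $\epsilon>0$.
\begin{enumerate}
\item[(i)] W.h.p.\ $\tilde K$ is invertible and has the same inertia as $K$.
\item[(ii)] $a_1^{-1}\tr L_1S_1L_1^*\tilde K^{-1}=\tr C_1K^{-1}+o_P(\sqrt p)$.
\item[(iii)] If Assumption 4 holds with $\Gamma_1,\Gamma_2$ in place of $U_1,V_1$, then for bounded Hermitian $\Xi$,
\[
\E\exp\{\mathrm i\sqrt p\,\tr\Xi E^*(\tilde K^{-1}-K^{-1})E\}-\exp\{-v(\Xi)/2\}\to0 .
\]
\end{enumerate}
\end{proposition}

Two instances of (i) with $M=0$ will be useful. The choice $K=-I$, $L_1=0$, $L_2=I$ gives $\tilde K=-S_2/a_2$. The choice $K=-tI$, $L_1=I$, $L_2=0$, with $t=2\sqrt{c_1}$, gives $\tilde K=S_1/a_1-(t+1)I$. Both satisfy the hypotheses, so
\begin{equation}\label{eq:norm}
S_2>0\quad\text{and}\quad\|S_1\|\le\kappa\qquad\text{w.h.p.}
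\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:sep} and Theorem \ref{thm:inv}]
For a Hermitian $p\times p$ matrix $W$, define the bordered matrix
\[
\mathcal B(W)=\begin{pmatrix}W_{11}&W_{12}&I_M\\ W_{21}&W_{22}&0\\ I_M&0&0\end{pmatrix}.
\]
It is congruent to $W_{22}\oplus I_M\oplus(-I_M)$. When $W_{22}$ is invertible,
\begin{equation}\label{eq:border}
\mathcal B(W)^{-1}=\begin{pmatrix}0&0&I_M\\ 0&W_{22}^{-1}&-W_{22}^{-1}W_{21}\\ I_M&-W_{12}W_{22}^{-1}&W_{12}W_{22}^{-1}W_{21}-W_{11}\end{pmatrix}.
\end{equation}
Put $\Delta=(D+\alpha)^{-1/2}$ and choose
\[
K=\mathcal B\big(\Delta(D-\alpha)\Delta\big),\qquad
L_1=\begin{pmatrix}\Delta D^{1/2}U^*\\0\end{pmatrix},\qquad
L_2=\begin{pmatrix}\alpha^{1/2}\Delta V^*\\0\end{pmatrix}.
\]
Since $\alpha$ is distant, $K$ and $K^{-1}$ are bounded, whatever the sizes of $\alpha$ and $D$. By \eqref{eq:border}, the quantities \eqref{eq:general} are those of Section 2. Lemma \ref{lem:distant} therefore verifies the hypotheses of Proposition \ref{prop:main}. As $\lambda=\alpha a_1/a_2$,
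\[
\tilde K=\mathcal B\big(a_1^{-1}\Delta(A-\lambda B)\Delta\big).
\]

Part (i) says that $A_{22}-\lambda B_{22}$ has the inertia of $D_2-\alpha$ w.h.p. Together with \eqref{eq:norm}, this gives the eigenvalue count. Part (ii) reads $n_1(1-\hat a_1)=n_1(1-a_1)+o_P(\sqrt p)$. The estimate for $\hat a_2$ follows from
\[
n_1(1-\hat a_1)+n_2(1-\hat a_2)=p-M=n_1(1-a_1)+n_2(1-a_2).
\]
Finally, \eqref{eq:border}, these two estimates and $\|\Gamma_0D_1\Gamma_0\|\le\alpha$ give
\[
a_2\sqrt p\,E^*(\tilde K^{-1}-K^{-1})E
=\frac{\sqrt p}\lambda\Gamma_0\{a_1D_1-\lambda a_2I-\cS(\lambda)\}\Gamma_0
=\Gamma_0\Omega(\lambda)\Gamma_0+o_P(1).
\]
Thus Theorem \ref{thm:inv} follows from part (iii).
\end{proof}

\subsection{Inserting the observations one at a time}

List the $N=n_1+n_2$ columns, with those of $X$ first. Suppose that the $j$th column $x$ belongs to sample $s$. At step $j$ we drop the index $s$ from $n_s,\sigma_s,a_s,L_s,C_s$. Define
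\[
K_0=K,\qquad K_j=K_{j-1}-\frac\sigma nC+\frac\sigma{na}Lxx^*L^*,
\]
so that $K_N=\tilde K$. Let $\E_j$ denote expectation given the first $j-1$ columns, and write $\langle\xi\rangle=\xi-\E_j\xi$.

Start from $G_0=K^{-1}$. Given $G=G_{j-1}$, put
\begin{gather}
\hG=\Big(I-\frac\sigma nGC\Big)^{-1}G,\qquad w=\frac{\hG Lx}{\sqrt n},\qquad
\delta=\frac\sigma n\big(x^*L^*\hG Lx-\tr CG_0\big),\nonumber\\
\rho=\frac\delta{1+\delta}\one(|\delta|\le\tfrac12),\qquad G_j=\hG-\sigma(1-\rho)ww^*.\label{eq:rec}
\end{gather}
The weight $a$ was chosen so that $a+\sigma x^*L^*\hG Lx/n=1+\delta$. Hence, if $G=K_{j-1}^{-1}$ and $|\delta|\le1/2$, the Sherman--Morrison formula gives $G_j=K_j^{-1}$. In all cases,
\[
|\rho|\le\min(1,2|\delta|),\qquad|\rho-\delta|\le2\delta^2 .
\]
With $R=n^{-2}\hG CGC\hG$, we have
\begin{equation}\label{eq:hat}
\hG-G=\frac\sigma n\hG CG=\frac\sigma nGC\hG=\sigma\E_jww^*-R .
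\end{equation}
This gives the basic identity
\begin{equation}\label{eq:step}
G_j-G_{j-1}=-\sigma\langle ww^*\rangle+\sigma\rho\,ww^*-R .
\end{equation}

We shall follow the row vector
\[
Q(P,G)=\big(\tr PGC_1G,\ \tr PGC_2G\big)
\]
for $P$ in a finite family $\cP$ of nonnegative definite matrices of bounded trace. The family consists of $I/p$, $C_1/p$, $C_2/p$ and the matrices $Ezz^*E^*$. Here $z$ runs through a fixed finite set that contains the standard basis and for which the $zz^*$ span the Hermitian $M\times M$ matrices.

The predicted path of $Q$ is defined as follows. Let $\Theta_0=0$, and obtain $\Theta_j$ by adding $p/n_s^2$ to the $(s,s)$ entry of $\Theta_{j-1}$. Thus $\Theta_N=\Theta$. Set
\[
\Pi_j=(I-\Theta_jJ)^{-1}=I+\Theta_j^{1/2}\big(I-\Theta_j^{1/2}J\Theta_j^{1/2}\big)^{-1}\Theta_j^{1/2}J,\qquad
\bar Q^j(P)=Q(P,G_0)\Pi_j .
\]
Since $\Theta_j\le\Theta$ and $J\le\Theta^{-1}-\epsilon I$, the matrices $\Pi_j$ are uniformly bounded. We have $\Pi_j-\Pi_{j-1}=\Pi_{j-1}(\Theta_j-\Theta_{j-1})J\Pi_j$. The matrix $J\Pi_j$ is symmetric, and its $r$th row is $\bar Q^j(C_r/p)$. Therefore $\bar Q$ satisfies the Riccati equation
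\begin{equation}\label{eq:ric}
\bar Q^j_r(P)-\bar Q^{j-1}_r(P)=\frac p{n^2}\,\bar Q_s^{j-1}(P)\,\bar Q_s^{j-1}(C_r/p)+O(p^{-2}).
\end{equation}
Likewise $\Pi_j\Theta_j$ is symmetric, and $\Pi_j\Theta_j-\Pi_{j-1}\Theta_{j-1}=\Pi_j(\Theta_j-\Theta_{j-1})\Pi_{j-1}^{\mathsf T}$. Summing gives
\begin{equation}\label{eq:tel}
\sum_{j=1}^N\Pi_j(\Theta_j-\Theta_{j-1})\Pi_{j-1}^{\mathsf T}=\Pi_N\Theta=\Lambda .
\end{equation}

Choose $\omega\to\infty$ so slowly that $\omega\le\log p$ and $\omega^2\nu_8=o(p^2)$ for both samples. Let $\tau$ be the first $j\le N$ at which one of the following conditions fails, with $\tau=\infty$ if there is no such $j$:
\begin{enumerate}
\item[(a)] $u_j:=\max_r|\tr C_r(G_j-G_0)|\le p^{1/3}$;
\item[(b)] $h_j:=\max_{P\in\cP}|Q(P,G_j)-\bar Q^j(P)|\le p^{-1/5}$;
\item[(c)] $\tr G_j^4\le\omega p$;
\item[(d)] $|L_r^*(G_j-G_0)e|_4\le p^{-1/5}$ for $r=1,2$ and every column $e$ of $E$.
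\end{enumerate}
They hold at $j=0$ for large $p$. We use \eqref{eq:rec} only for $j\le\tau$, where (c) makes $\hG$ well defined, and we put $G_j=G_\tau$ afterwards.

\begin{lemma}\label{lem:stop}
W.h.p.\ $\tau=\infty$ and $|\delta|\le1/2$ at every step. Moreover, if $W$ is a Hermitian matrix determined by the first $i$ columns and $\|W\|\le1$, then
\begin{equation}\label{eq:lin}
\E|\tr W(G_j-G_i)|\preceq1,\qquad 0\le i\le j\le N .
\end{equation}
\end{lemma}

\begin{proof}
We first collect estimates for one step $j\le\tau$. In such estimates, $L^k$ norms refer to $\E_j$, and all implied constants and rates are nonrandom and uniform in $j$.

By (c) and H\"older's inequality, $\|G\|\preceq p^{1/4}$ and $\|G\|_{(k)}^k\preceq p$ for $1\le k\le4$. The operator and Schatten norms of $\hG$ are at most $1+o(1)$ times those of $G$. Hence
\[
\|\hG-G\|\preceq p^{-1/2},\qquad\|\hG-G\|_{(1)}\preceq1,\qquad\|R\|_{(1)}\preceq p^{-1}.
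\]
For $P\in\cP$, condition (b) now gives
\begin{equation}\label{eq:Qb}
\|L_r^*\hG P^{1/2}\|_{(2)}^2=Q_r(P,\hG)=Q_r(P,G)+\tO(p^{-1/2})=O(1).
\end{equation}
Combining this with \eqref{eq:qf}, we obtain, for $P\in\cP$ and $\|W\|\le1$,
\begin{equation}\label{eq:w}
\E_j|w|^2=O(1),\qquad\|w^*Pw\|_{L^2}\preceq p^{-1},\qquad
\|\langle w^*Ww\rangle\|_{L^2}\preceq\|\hG\|_{(4)}^2/p\preceq p^{-1/2}.
\end{equation}
From (a), (c), \eqref{eq:qf} and (T1),
\begin{equation}\label{eq:delta}
\begin{gathered}
|\E_j\delta|\le u_{j-1}/n+\tO(p^{-1})=O(p^{-2/3}),\qquad\|\rho\|_{L^2}\le2\|\delta\|_{L^2}\preceq p^{-1/2},\\
\E_j\delta^4\le\tO(p^{-2})+\kappa\nu_8\omega p^{-3}=o(p^{-1}).
\end{gathered}
\end{equation}
By the last bound, w.h.p.\ $|\delta|\le1/2$ at all steps $j\le\tau$. It remains to show that each of (a)--(d) is unlikely to fail at time $\tau$.

\medskip\noindent\emph{Condition (a).}
Let $W$ be known before step $j$, with $\|W\|\le1$. Write
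\[
\rho\,w^*Ww=\rho\,\E_jw^*Ww+\rho\langle w^*Ww\rangle,
\]
and use $|\E_j\rho|\le|\E_j\delta|+2\E_j\delta^2$. Then \eqref{eq:step}, \eqref{eq:w} and \eqref{eq:delta} give
\begin{equation}\label{eq:linstep}
|\E_j\tr W(G_j-G)|\le\kappa u_{j-1}/p+\tO(p^{-1}),\qquad\|\tr W(G_j-G)\|_{L^2}\preceq p^{-1/2}.
\end{equation}
Take $W=C_1,C_2$, sum, and apply Doob's inequality to the martingale parts. This gives $u_j\le\kappa p^{-1}\sum_{i<j}u_i+\xi$ for all $j$, with one random variable $\xi\ge0$ satisfying $\E\xi\preceq1$. Gronwall's inequality yields $\E\max_ju_j\preceq1$. Thus (a) fails with probability $o(1)$. Summing \eqref{eq:linstep} for a general $W$ now proves \eqref{eq:lin}.

\medskip\noindent\emph{Condition (b).}
Let $\zeta=2\operatorname{Re}w^*P\hG C_rw$. Expand around $\hG$, using \eqref{eq:rec} and \eqref{eq:hat}:
\begin{align*}
Q_r(P,G_j)&=Q_r(P,\hG)-\sigma(1-\rho)\zeta+(1-\rho)^2(w^*Pw)(w^*C_rw),\\
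Q_r(P,G)&=Q_r(P,\hG)-\sigma\E_j\zeta+2\operatorname{Re}\tr P\hG C_rR+n^{-2}\tr P\hG CGC_rGC\hG .
\end{align*}
By \eqref{eq:Qb}, the last two terms of the second line are $O(\|G\|^2/p^2)\preceq p^{-3/2}$. Also by \eqref{eq:Qb}, $\zeta$ is a quadratic form in $x$ whose matrix has trace norm $O(\|G\|/p)$. Hence
\[
\|\zeta\|_{L^2}\preceq p^{-3/4},\qquad \E_j|\rho\zeta|\preceq p^{-5/4}.
\]
By \eqref{eq:w} and \eqref{eq:delta}, the variable $(1-\rho)^2w^*C_rw$ is within $\tO(p^{-1/2})$ of $\E_jw^*C_rw$ in $L^2$. Replacing it by this mean therefore costs $\tO(p^{-3/2})$ in $L^1$. Since $\E_jw^*Pw=Q_s(P,\hG)/n$, subtraction gives
\[
Q_r(P,G_j)-Q_r(P,G)=\frac p{n^2}\,Q_s(P,G)\,Q_s(C_r/p,G)+\chi_j+\chi_j' .
\]
Here $\chi_j=-\sigma\langle\zeta\rangle+\langle w^*Pw\rangle\E_jw^*C_rw$ is a martingale difference with $\|\chi_j\|_{L^2}\preceq p^{-3/4}$, and $\E_j|\chi_j'|\preceq p^{-5/4}$.

Compare this with \eqref{eq:ric}. Both $Q$ and $\bar Q$ are bounded before time $\tau$. Doob's inequality therefore gives $h_j\le\kappa p^{-1}\sum_{i<j}h_i+\xi'$ for $j\le\tau\wedge N$, where $\xi'\ge0$ and $\E\xi'\preceq p^{-1/4}$. By Gronwall's and Markov's inequalities, (b) fails at time $\tau$ with probability $o(1)$.

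\medskip\noindent\emph{Condition (c).}
Expanding the fourth power in \eqref{eq:rec} gives
\[
\tr G_j^4\le\tr\hG^4-4\sigma(1-\rho)w^*\hG^3w+\kappa\big(|w|^2|\hG w|^2+|w|^8\big).
\]
The convexity of $G\mapsto\tr G^4$ and \eqref{eq:hat} give
\[
\tr\hG^4\le\tr G^4+4\sigma\E_jw^*\hG^3w-4\tr\hG^3R .
\]
The leading terms cancel in conditional mean. By \eqref{eq:qf}, \eqref{eq:w}, \eqref{eq:delta} and (T1), the other terms satisfy
\begin{align*}
|\tr\hG^3R|+\E_j|\rho\,w^*\hG^3w|&\preceq\|\hG\|^3p^{-1}+p^{-3/2}\|\hG^5\|_{(1)}\preceq p^{-1/4},\\
\E_j|w|^2|\hG w|^2&\le\E_j|w|^2\,\E_j|\hG w|^2+\tO(p^{-3/2}\tr\hG^4)\le\kappa p^{-1}\tr G^4+o(1),\\
\E_j|w|^8&\le\kappa+\kappa(\nu_4^2+\nu_8)(p^{-2}\tr\hG^4)^2=O(1).
\end{align*}
Thus $\E_j\tr G_j^4\le(1+\kappa/p)\tr G_{j-1}^4+\kappa$, and this also holds for $j>\tau$. It follows that $\E\tr G_N^4\le\kappa p$. Since $G_N=G_{\tau\wedge N}$, condition (c) fails with probability at most $\kappa/\omega$.

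\medskip\noindent\emph{Condition (d).}
Applying \eqref{eq:qf} to each coordinate gives
\[
\E_j|L_r^*w|_4^4\preceq p^{-2}\sum_t(L_r^*\hG C\hG L_r)_{tt}^2\le p^{-2}\tr\hG^4\preceq p^{-1}.
\]
Also $\E_j|w^*e|^4\preceq p^{-2}$ by \eqref{eq:w}. So the vector $z_j=L_r^*ww^*e$ satisfies
\[
\E_j|z_j|_4^2\preceq p^{-3/2},\qquad\E_j|\rho z_j|_4\preceq p^{-5/4}.
\]
Moreover, $|Re|=O(\|G\|^2/p^2)\preceq p^{-3/2}$ by \eqref{eq:Qb}. Sum \eqref{eq:step} and apply (T2) to the differences $\sigma\langle z_j\rangle$. We get $\E|L_r^*(G_N-G_0)e|_4\preceq p^{-1/4}$, so (d) fails with probability $o(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

By Lemma \ref{lem:stop}, w.h.p.\ $G_j=K_j^{-1}$ for all $j\le N$.

\medskip\noindent\emph{Part (i).}
Work on the event of Lemma \ref{lem:stop}. Since $\|G_{j-1}\|<n$, the segment from $K_{j-1}$ to $K_{j-1}-\sigma C/n$ consists of invertible matrices. Along the segment from there to $K_j$, the determinant is affine, because the perturbation has rank at most one. The ratio of its final value to its initial value is $(1+\delta)/a>0$, so it does not vanish. Thus a path of invertible Hermitian matrices joins $K$ to $\tilde K$. This proves (i), and with it \eqref{eq:norm}.

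\medskip\noindent\emph{Part (ii).}
Let $W=K_{n_1}-K=a_1^{-1}L_1S_1L_1^*-C_1$. This matrix is determined by the first $n_1$ columns, and $\|W\|\le\kappa$ w.h.p.\ by \eqref{eq:norm}. W.h.p.\ we also have $WG_{n_1}=K(G_0-G_{n_1})$, and then
\[
a_1^{-1}\tr L_1S_1L_1^*G_N-\tr C_1G_0
=\tr W(G_N-G_{n_1})+\tr K(G_0-G_{n_1})+\tr C_1(G_N-G_0).
\]
Apply \eqref{eq:lin} to $W\one(\|W\|\le\kappa)$, $K$ and $C_1$. Each of the three terms is $o_P(\sqrt p)$.

\medskip\noindent\emph{Part (iii).}
For $j\le\tau$ put $\hat\Gamma=L^*\hG E$ and
\[
\xi_j=w^*E\Xi E^*w=n^{-1}x^*\hat\Gamma\Xi\hat\Gamma^*x .
\]
By \eqref{eq:Qb} and (d), the columns of $\hat\Gamma$ are bounded in $\ell^2$ and lie within $O(p^{-1/5})$ of those of $\Gamma_s$ in $\ell^4$. By Assumption 4 and $\nu_4=O(\log p)$, Lemma \ref{lem:ui} applies to every sequence of such vectors. Hence $p^2\xi_j^2$ is conditionally uniformly integrable, uniformly in $j$ and in the past.

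Since $\|E^*RE\|=O(\|G\|/p^2)\preceq p^{-7/4}$, summing \eqref{eq:step} gives
\begin{equation}\label{eq:sum}
\sqrt p\,\tr\Xi E^*(G_N-G_0)E=-\sqrt p\sum_{j\le\tau\wedge N}\sigma\langle\xi_j\rangle+\sqrt p\sum_{j\le\tau\wedge N}\sigma\rho\,\xi_j+o(1).
\end{equation}
For the second sum, \eqref{eq:qf} and \eqref{eq:delta} give
\begin{align*}
|\E_j\rho\xi_j|&\le|\E_j\delta|\,|\E_j\xi_j|+|\E_j\langle\delta\rangle\langle\xi_j\rangle|+2\|\delta\|_{L^4}^2\|\xi_j\|_{L^2}\\
&=O(p^{-5/3})+\tO(p^{-7/4})+o(p^{-3/2}).
\end{align*}
Furthermore, $|\rho|\le1$ and $\|\rho\|_{L^2}\to0$, so uniform integrability gives $\E_j\rho^2\xi_j^2=o(p^{-2})$. Both the drift and the martingale part of the second term in \eqref{eq:sum} are therefore $o_P(1)$.

The first term is a martingale, and uniform integrability gives the Lindeberg condition in (T3). By \eqref{eq:cov}, its $j$th conditional variance is
\[
\frac p{n^2}\Big\{(1+q)\tr(\Xi\hat\Gamma^*\hat\Gamma)^2+(\nu_4-2-q)\sum_t(\hat\Gamma\Xi\hat\Gamma^*)_{tt}^2\Big\}.
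\]
By (b) and \eqref{eq:Qb},
\[
\hat\Gamma^*\hat\Gamma=\sum_r(\Pi_j)_{rs}\Gamma_r^*\Gamma_r+o(1),
\]
and the same holds with $\Pi_{j-1}$. In the second term inside the braces, H\"older's inequality lets us replace $\hat\Gamma$ by $\Gamma_s$ at a cost of $\tO(p^{-1/5})$. Assumption 4 then lets us replace $\nu_4$ by $\mu_s$ at a cost of $o(1)$.

Sum over $j$ and use \eqref{eq:tel}. On $\{\tau=\infty\}$, the conditional variances add up to $v(\Xi)+o(1)$, with $v$ as in \eqref{eq:v}. The sequence $v(\Xi)$ is bounded. Applying (T3) along each subsequence on which it converges proves (iii). \qed

\end{document}
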